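# Predictive efficiency of convex fusion penalties for nominal explanatory variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing all pairwise differences of dummy coefficients is a standard way to fuse the categories of a nominal predictor. We study how well this penalty predicts when no cluster structure is assumed. The design is fixed, the errors are normal, and the effects are independent, with one arbitrary distribution for each predictor. A risk bound from below is derived for every design and every convex penalty. If the number of predictors, the imbalance of class sizes and the confounding are bounded, a weighted and tuned all-pairs penalty matches, up to constants, the best convex penalty that can be built with knowledge of the effect distributions. The ratio of the two risks tends to one whenever the best risk diverges and is of smaller order than that of least squares. For balanced designs with many categories, weakly associated predictors and effects of finite variance, the penalty also retains, asymptotically, at least 108/125 of the gain of the best linear predictor over least squares. A version with normal scores retains all of it.

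## 1. Introduction

Since the Lasso of Tibshirani (1996), convex penalties have been tailored to many kinds of structure. For a nominal predictor the natural structure is that some categories share one effect. Bondell and Reich (2009) therefore penalized all pairwise differences of dummy coefficients, and Gertheiss and Tutz (2010) developed this into a method for regression and prediction. In their analysis of Munich rents, 25 urban districts were reduced to ten clusters without loss of predictive accuracy.

The theory in these two papers concerns a fixed number of categories, some of which have exactly equal effects. In applications, categories are numerous and exact ties are doubtful. Two questions then arise:

- Could another convex penalty predict better?
- How much is lost against Ridge regression, that is, a random effects model, if there are no clusters at all?

Later work on fusion does not settle these questions. Stokell, Shah and Tibshirani (2021) observed that the all-pairs penalty favors clusters of unequal size, and turned to a nonconvex penalty. Nowakowski, Pokarowski and Rejchel (2021) merge Group Lasso estimates, and Behdin et al. (2026) penalize the number of clusters directly. Their guarantees are expressed through the sparsity or separation of the true coefficients.

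The closest work on the first question is by Celentano and Montanari (2022). They bound the error of convex penalties from below for independent Gaussian designs in the proportional limit. Tan, Yang and Rush (2026) treat right-rotationally invariant designs. Dummy-coded designs belong to neither class, and the penalties that attain these bounds are constructed from the distribution of the coefficients. For fixed designs, Bellec (2018) gives lower bounds that depend on the penalty under study.

The second question is related to sorted $L_1$-penalties [Bogdan et al. (2015)]. With normal quantiles as weights, these are asymptotically minimax over sparse vectors [Su and Candès (2016)]. Hu and Lu (2022) optimize the weights for a known distribution of coefficients. Wang, Weng and Maleki (2022) show that, for Gaussian designs and bounded normalized weights, Ridge regression wins when the noise is large.

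In this article both questions are studied for arbitrary effect distributions. For designs with a bounded number of predictors and bounded imbalance and confounding, we find the order of the smallest risk of any convex penalty. We find its exact leading term when this risk diverges and is of smaller order than the least squares risk. One family of all-pairs penalties, with a single tuning parameter, attains it.

For the second question we read the all-pairs penalty as a Wilcoxon statistic of the coefficients. The efficiency bounds of Hodges and Lehmann (1956) and Chernoff and Savage (1958), which compare rank tests with the $t$-test, then lead to comparisons of fusion with random effects. Formal statements and proofs are given in the Appendix.

## 2. Convex regularization for nominal predictors

Consider $p$ nominal predictors. Their levels are numbered jointly by $i=1,\dots,d$, and predictor $l$ has the set of levels $L_l$, of size $k_l\ge2$. With one dummy for each level, the model is
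$$y=X\beta+\epsilon,\qquad \epsilon\sim N(0,I_n).$$
The error variance is taken as known and scaled to one. Since the labels of a nominal predictor carry no information, we assume throughout that

> the $\beta_i$ are independent of each other and of $\epsilon$, and $\beta_i\sim G_l$ for $i\in L_l$.

The distributions $G_l$ are arbitrary and may change with the design. Atoms of $G_l$ produce exact clusters.

We consider minimizers $\hat\beta$ of
$$\tfrac12\|y-X\beta\|^2+J(\beta)\tag{1}$$
and their prediction risk $R(J)=E\|X(\hat\beta-\beta)\|^2$, averaged over $\beta$ and $\epsilon$. A *convex penalty* is any proper convex $J:\mathbb R^d\to(-\infty,\infty]$ for which (1) always has a minimizer. It may depend on $X$ and the $G_l$, but not on $y$. Convex penalties on a model with intercept and reference categories are included. Let $R_{\rm cvx}=\inf_JR(J)$.

Let $n_i\ge1$ be the number of observations on level $i$, and $n_{ij}$ the number on both $i$ and $j$. Let $\tilde X$ be $X$ with columns $x_i$ scaled to unit length. Put
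$$\Gamma=\tilde X^T\tilde X,\qquad \Gamma_{ij}=\frac{n_{ij}}{\sqrt{n_in_j}},\qquad \omega_i=\sum_{j\ne i}\Gamma_{ij}^2 .$$
Always $\omega_i\le p-1$. Also $\|\Gamma\|\le p$, because $\tilde X\tilde X^T$ is a sum of $p$ projections. With $H=\{v:\sum_{i\in L_l}\sqrt{n_i}\,v_i=0\text{ for all }l\}$, we use the conditions
$$\max_i n_i\le B\min_i n_i,\tag{2}$$
$$v^T\Gamma v\ge\kappa\|v\|^2\quad\text{for all }v\in H,\text{ where }\kappa>0.\tag{3}$$
They bound imbalance and confounding, respectively. For two predictors, the largest possible $\kappa$ is one minus their first canonical correlation. Under (3), least squares has risk $R_{LS}=d-p+1$.

### 2.1. The best convex penalty

We use the all-pairs penalty in the form
$$J_\lambda(\beta)=\lambda\sum_{l=1}^p\ \sum_{i>j;\ i,j\in L_l}\frac{\sqrt{n_in_j}}{\sum_{h\in L_l}\sqrt{n_h}}\,|\beta_i-\beta_j|.\tag{4}$$
A design is called *balanced* if $n_i=n/k_l$ for all $i\in L_l$. In that case (4) is, up to the scale of $\lambda$, the nonadaptive penalty of Gertheiss and Tutz (2010).

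To describe the optimal risk, define
$$\rho(s)=\frac1d\sum_{l=1}^p\min_{c\in\mathbb R}\sum_{i\in L_l}E\min\{n_i(\beta_i-c)^2,s^2\}.\tag{5}$$
This function is continuous, nondecreasing and at most $s^2$. Whenever it is used, we exclude the trivial case that all $G_l$ are point masses. There is then a unique $t$ with $\rho(t)=e^{-t^2/2}$, and $t>0.8$. Put
$$R^*=d\,\rho(t)=d\,e^{-t^2/2}.\tag{6}$$

Proposition 2 shows that under (2) and (3), with $K$ depending only on $p$, $B$ and $\kappa$,
$$R^*/K\le R_{\rm cvx}\le\inf_\lambda R(J_\lambda)\le K(R^*+1).\tag{7}$$
Moreover, along any sequence of designs and distributions with $p,B,\kappa$ fixed,
$$\inf_\lambda R(J_\lambda)\sim R_{\rm cvx}\sim R^*\qquad\text{if }R_{\rm cvx}\to\infty\text{ and }R_{\rm cvx}/d\to0.\tag{8}$$
In this regime no convex penalty improves even the leading constant, although it may be tailored to the design and to the $G_l$.

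The result also limits what convex fusion can do. By (7), every convex penalty has risk at least $d\rho(0.8)/K$. A risk of order $o(d)$ thus requires each $G_l$ to put almost all its mass within a vanishing number of standard errors of *one* point.

### 2.2. Comparison with random effects

For a balanced design, let $\beta_{l(1)}\le\dots\le\beta_{l(k_l)}$ be the ordered coefficients of predictor $l$. Define
$$J^a(\beta)=\sum_{l=1}^p\lambda_l\sqrt{n/k_l}\,\sum_{j=1}^{k_l}a_{lj}\,\beta_{l(j)},\qquad a_{lj}=E\,a(U_{(j)}),\tag{9}$$
where the $U_{(j)}$ are the order statistics of $k_l$ independent uniform variables.

The Wilcoxon scores $a(u)=\sqrt{12}\,(u-\frac12)$ turn the inner sum into $\sqrt3(k_l+1)^{-1}\sum_{i>j}|\beta_i-\beta_j|$. This gives the all-pairs penalty, written $J^W$. The normal scores $a=\Phi^{-1}$ give a penalty $J^N$. Both penalties are convex, do not depend on labels or reference categories, and fuse categories because they have a kink at every tie.

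Suppose the $G_l$ have finite variances. Let $R_{\rm lin}$ be the smallest risk of a fit that is affine in $y$. It is attained by the random effects predictor with known means and variances. The association between predictors is measured by
$$\omega=\max_l\frac1{k_l}\sum_{i\in L_l}\omega_i\ \le\ (p-1)\max_{i\ne j}\frac{n_{ij}}{n_j}.$$

Consider balanced designs with $p,\kappa$ fixed, $d\to\infty$ and $\omega\to0$. Proposition 3 shows that, for suitable $\lambda_l$ and uniformly over the $G_l$,
$$R_{LS}-R(J^W)\ \ge\ \tfrac{108}{125}\,(R_{LS}-R_{\rm lin})-o(d),\tag{10}$$
$$\sqrt{R(J^N)}\ \le\ (1+o(1))\sqrt{R_{\rm lin}}+O(\sqrt{\log d}).\tag{11}$$

If in addition $B$ is fixed and $\log d\ll R_{\rm cvx}\ll d$, then $R(J^N)\sim R_{\rm cvx}$ with all $\lambda_l=1$. In these designs one family of fusion penalties therefore matches both benchmarks.

### 2.3. Choice of the tuning parameters

Gertheiss and Tutz (2010) mention AIC, with degrees of freedom obtained by counting clusters, as one way to choose the penalty level. By Proposition 5 and the remarks on it, this choice preserves (8) if also $R_{\rm cvx}\gg\sqrt d\log d$. It preserves (10) and (11) up to an additional risk of $o(d)$. No knowledge of the $G_l$ is then needed.

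## 3. Examples

### 3.1. Two illustrative cases

Take one balanced predictor. Suppose first that an effect equals a common value with probability $1-\eta$, and otherwise lies at least $3\sqrt{\log(1/\eta)}$ standard errors away from it. For small $\eta$ we have $\rho(t)=\eta t^2$. If $\eta\to0$ and $\eta d\to\infty$, then (8) gives
$$R_{\rm cvx}\sim2\eta d\log(1/\eta).$$
This is the expression known from sparse estimation [Donoho and Johnstone (1994)]. It remains the same if all exceptional categories share one known value. To first order, no convex penalty profits from this second cluster.

Suppose next that the effects take $m\ge2$ equally likely values. As the gaps between the values grow, the gain of the random effects predictor tends to zero. In Proposition 3, however, the Wilcoxon scores give $\gamma^2\ge3/(\pi m^2)$, whatever the gaps. For $m=2$ and large $d$, the all-pairs penalty thus removes more than 23% of the least squares risk. By (7), every convex penalty still has risk of order $d$ when the values are well separated, whereas least squares on the true clusters has risk at most $m$.

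### 3.2. Comparison of methods in unbalanced designs

If the numbers of categories are fixed and $n\to\infty$, neither balance nor weak association is needed. Let $G_l$ have finite variance and a density $g_l$ with integrable derivative. Proposition 4 compares the best second-order gains over least squares of the unweighted all-pairs penalty and of the Ridge penalty. For predictor $l$ their ratio is
$$12\,\mathrm{Var}(G_l)\Big(\int g_l^2\Big)^2\frac{k_l}{k_l+1}\ \ge\ \frac{108}{125}\cdot\frac{k_l}{k_l+1}.\tag{12}$$
It does not depend on the design. For 25 categories, the number of districts in Munich, the values are as follows.

| Density of the effects | Ratio (12) |
|---|---|
| Parabolic (worst case) | 0.831 |
| Normal | 0.918 |
| Logistic | 1.054 |
| Laplace | 1.442 |

## 4. Summary and discussion

For independent effects and a bounded number of predictors satisfying (2) and (3), the all-pairs penalty attains the smallest convex risk up to constants. In the regime (8) it attains the exact leading term. In balanced, weakly associated designs with many categories, it gives up at most 13.6% of the gain of a random effects model, up to $o(d)$. Normal scores remove this loss.

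The lower bound shows that, under (2) and (3), a predictor with several large, well separated clusters cannot be fitted with risk $o(d)$ by any fixed convex penalty. Adaptive weights and refitting, which performed best in the simulations of Gertheiss and Tutz (2010), fall outside this class, as do nonconvex penalties. Some step outside the class is therefore necessary.

We have not determined the exact constant when $R_{\rm cvx}$ is of order $d$. Nor do we claim (10) or (11) for strongly associated predictors. Ordinal predictors, whose effects are not exchangeable, are not covered.

## Appendix

Write $\theta_i=\sqrt{n_i}\beta_i$ and $Z=\tilde X^T\epsilon$. Then $Z\sim N(0,\Gamma)$, and the $Z_i$ of one predictor are independent. The standard normal density is denoted by $\phi$.

The residual $\hat\epsilon(y)=y-X\hat\beta$ satisfies $X^T\hat\epsilon\in\partial J(\hat\beta)$. Monotonicity of $\partial J$ gives
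$$\langle\hat\epsilon(y)-\hat\epsilon(y'),\,y-y'\rangle\ge\|\hat\epsilon(y)-\hat\epsilon(y')\|^2.\tag{13}$$
So the residual and the fit are unique and 1-Lipschitz in $y$.

Let $P$ be the orthogonal projection onto $H$. The matrix $\tilde X$ maps $H^\perp$ to constant vectors and $H$ to vectors with mean zero. Hence $P$ commutes with $\Gamma$, and $P\tilde X^Tx=\tilde X^T(x-\bar x\mathbf 1)$ for $x\in\mathbb R^n$.

### A lower bound for every design

**Proposition 1.** *Let $h_i$ be $\theta_i$ clipped to an arbitrary fixed compact interval, which may depend on $i$. Put*
$$\bar h_i=E(h_i\mid h_i+Z_i),\qquad m_i=E(h_i-\bar h_i)^2,\qquad q_i=\mathrm{Var}(\bar h_i).$$
*For every design and every convex penalty,*
$$R(J)\ge\frac1p\sum_im_i\qquad\text{and}\qquad R(J)\ge\sum_i(m_i-\omega_iq_i).$$

**Remarks.** The proof shows that a convex penalty cannot profit from an effect lying beyond the clipping point. The design enters the second bound only through the term $\omega_iq_i$. This term is negligible when the clipped effects are too small to be detected.

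**Proof.** We may assume $R(J)<\infty$. Since $\hat\epsilon-\epsilon=-X(\hat\beta-\beta)$, each $u_i=x_i^T\hat\epsilon$ is square integrable.

Write $y=x_i(\theta_i+Z_i)+y'$. The vector $y'$ is independent of $(\theta_i,Z_i)$. Given $y'$, (13) shows that $u_i=\psi(\theta_i+Z_i)$ with $\psi$ nondecreasing and Lipschitz.

Put $v_i=h_i-\bar h_i$. If $\theta_i>h_i$, then $h_i$ is the upper end of its interval, so $v_i\ge0$. Similarly, $v_i\le0$ if $\theta_i<h_i$. Therefore
$$v_i\,\psi(\theta_i+Z_i)\ge v_i\,\psi(h_i+Z_i).$$
The right side has mean zero given $y'$, so $Ev_iu_i\ge0$. Moreover, $Ev_iZ_i=-Ev_ih_i=-m_i$. For $c>0$, the inequality $\|\hat\epsilon-\epsilon-c\tilde Xv\|^2\ge0$ now gives
$$R(J)\ge2c\sum_im_i-c^2E\,v^T\Gamma v.\tag{14}$$
Taking $c=1/p$ proves the first bound.

For the second, let $V_i=E(v_i\mid Z_i)=Eh_i-E(\bar h_i\mid Z_i)$. It has mean zero and variance at most $q_i$. Independence of the effects gives $Ev_iv_j=EV_iV_j$ for $i\ne j$. The maximal correlation of a bivariate normal pair is the absolute value of its correlation [Gebelein (1941)]. Thus $|EV_iV_j|\le\Gamma_{ij}(q_i+q_j)/2$, and
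$$E\,v^T\Gamma v\le\sum_i(m_i+\omega_iq_i).$$
Take $c=1$ in (14). $\square$

### Optimality of the all-pairs penalty

**Proposition 2.** *Assume (2) and (3), and define $t$ and $R^*$ by (6). There is a constant $K$, depending only on $p,B,\kappa$, such that:*

*(a) every convex penalty satisfies*
$$R(J)\ge R^*/K\qquad\text{and}\qquad R(J)\ge\Big(1-K\frac{\sqrt{\log(2+t)}}{t}\Big)R^*;$$

*(b) if $t\ge2$ and $t+2\le\lambda\le t+3$, then*
$$\sqrt{R(J_\lambda)}\le(1+K/t)\sqrt{R^*}+K.$$

**Remarks.** No moments of the $G_l$ are required. If $t<2$, then $R(J_0)\le d\le e^2R^*$. Together with (a) and (b), this proves (7). Under the conditions of (8), it follows from (7) that $t\to\infty$ and $R^*\to\infty$. So (8) holds as well.

The proof uses a truncated second moment bound.

**Lemma.** *Let $Eh=0$, $|h|\le s$ and $b=Eh^2\le1$. Let $Z_0$ be an independent standard normal variable and $Y=h+Z_0$. For every $M\ge0$,*
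$$\mathrm{Var}\,E(h\mid Y)\le b\,e^{-M^2/2}+14\,b^2e^{s^2/2+Ms}.$$

**Proof.** Let $A=\{|h|\le1\}\cup\{\mathrm{sgn}(h)Z_0\le M\}$. The second moment of $E(h1_{A^c}\mid Y)$ is at most $bP(Z_0>M)\le\frac b2e^{-M^2/2}$.

Put $\Lambda_x(y)=e^{xy-x^2/2}$. Let $\tilde\Lambda_x(y)$ equal $\Lambda_x(y)$ if $|x|\le1$ or $\mathrm{sgn}(x)(y-x)\le M$, and zero otherwise. By Jensen's inequality, $E\Lambda_h(y)\ge e^{-1/2}$. Since $Eh=0$, the second moment of $E(h1_A\mid Y)$ is
$$\int\frac{(Eh\tilde\Lambda_h)^2}{E\Lambda_h}\,\phi\ \le\ e^{1/2}\,\big\|Eh(\tilde\Lambda_h-1)\big\|^2_{L^2(\phi)}.$$

For $|x|\le1$ we have $\|\tilde\Lambda_x-1\|^2=e^{x^2}-1\le2x^2$. For $1<|x|\le s$ we have $\|\tilde\Lambda_x\|^2\le\sup\tilde\Lambda_x\le e^{s^2/2+Ms}$. In both cases $\|\tilde\Lambda_x-1\|\le2|x|e^{s^2/4+Ms/2}$. By Minkowski's inequality, the last display is at most $7b^2e^{s^2/2+Ms}$. The variance is at most twice the sum of the two second moments. $\square$

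**Proof of Proposition 2.** The value of $K$ may change from line to line. Put $r=e^{-t^2/2}$. Shifting the effects of one predictor by a constant changes neither $R^*$, $R_{\rm cvx}$ nor $R(J_\lambda)$. So we may assume that, for $s=t$, all minima in (5) are attained at $c=0$.

*Preliminary bounds.* Let $r_i=E\min(\theta_i^2,t^2)$, so that $\sum_ir_i=R^*$. Let $w_i=\theta_i1\{|\theta_i|\le t\}$. We claim that
$$r_i\le Kr,\qquad P(|\theta_i|>t)\le r_i/t^2,\qquad |Ew_i|\le Kr/t.\tag{15}$$
By (2), $r_i\le Br_j$ within a predictor, and $k_l\ge d/(pB)$. This proves the first bound. The second is immediate.

For the third, consider the quadratic function
$$c\mapsto\sum_{i\in L_l}E\big[n_i(\beta_i-c)^21\{|\theta_i|\le t\}+t^21\{|\theta_i|>t\}\big].$$
It lies above the objective in (5) and equals it at $0$, so it is minimal at $0$. With $\mu_i=E\beta_i1\{|\theta_i|\le t\}$, this means $\sum_{i\in L_l}n_i\mu_i=0$. For $i,j\in L_l$,
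$$|\mu_i-\mu_j|\le\frac{t}{\sqrt{\min_hn_h}}\,\max_hP(|\theta_h|>t).$$
Hence $|\mu_i|$ obeys the same bound, and $|Ew_i|=\sqrt{n_i}|\mu_i|\le Kr/t$.

*Part (a).* Let $t\ge t_0$, where $t_0$ is large and depends only on $p$ and $B$. Put $M=\sqrt{2\log t}$ and $s=t-M$. Let $h_i$ be $\theta_i$ clipped at $\pm(s-1)$. Then
$$\Big(\frac{s-1}t\Big)^2r_i\le Eh_i^2\le r_i,\qquad |Eh_i|\le|Ew_i|+tP(|\theta_i|>s-1)\le Kr/t.$$
So the Lemma applies to $h_i-Eh_i$. Since $s^2/2+Ms=(t^2-M^2)/2$, it gives
$$q_i\le r_ie^{-M^2/2}(1+14r_i/r)\le Kr_i/t.$$
Now $m_i=\mathrm{Var}(h_i)-q_i$ and $\omega_i\le p-1$. Proposition 1 therefore yields $R(J)\ge(1-K\sqrt{\log t}/t)R^*$. After enlarging $t_0$, this is at least $R^*/2$.

For $t<t_0$ the second bound in (a) is trivial when $K$ is large. For the first, center each $\theta_i$ at $\sqrt{n_i}$ times a median of $G_l$, and clip at $\pm t$ to obtain $h_i$. Centering does not affect Proposition 1. By (5), $\sum_iEh_i^2\ge R^*$. Since zero is a median of $h_i$, we have $\mathrm{Var}(h_i)\ge Eh_i^2/2$.

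Let $h_i'$ be an independent copy of $h_i$, and let $f\le(2\pi)^{-1/2}$ be the density of $h_i+Z_i$. Then
$$m_i=\int\frac{E[(h_i-h_i')^2\phi(y-h_i)\phi(y-h_i')]}{2f(y)}\,dy\ \ge\ \frac{e^{-t^2}}{\sqrt2}\,\mathrm{Var}(h_i).$$
The first bound of Proposition 1 completes part (a).

*Part (b).* We start from a standard oracle inequality; compare Bellec and Tsybakov (2017). If $X^T(\epsilon+\xi)\in\partial J(b)$, then
$$\|X(\hat\beta-\beta)\|^2\le\|X(b-\beta)\|^2+\|\xi\|^2.\tag{16}$$
Indeed, monotonicity of $\partial J$ gives
$$2\langle X(\hat\beta-\beta),X(\hat\beta-b)\rangle\le-2\langle\xi,X(\hat\beta-b)\rangle\le\|\xi\|^2+\|X(\hat\beta-b)\|^2,$$
and the left side equals $\|X(\hat\beta-\beta)\|^2+\|X(\hat\beta-b)\|^2-\|X(b-\beta)\|^2$.

Let $S=\{i:|\theta_i|>t\}$, and put
$$b_i=\beta_i1_{\{i\in S\}},\qquad v_i=t\,\mathrm{sgn}(\theta_i)1_{\{i\in S\}},\qquad z=Z+\Gamma v.$$
Then $X(\beta-b)=\tilde Xw$. Each of $w$ and $v$ has independent coordinates with means of size at most $Kr/t$. Since $E(w_i^2+v_i^2)=r_i$,
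$$E\|\tilde Xw\|^2+E\|\tilde Xv\|^2\le(1+K/t^2)R^*.\tag{17}$$

We shall construct $u$ with $(\sqrt{n_i}u_i)_i\in\partial J_\lambda(b)$ and
$$E\|u-z\|^2\le K(R^*/t^2+1).\tag{18}$$
This suffices. Such a $u$ lies in $H$. With $\Gamma$ inverted on $H$, define
$$\xi=\tilde XPv-\bar\epsilon\mathbf 1+\tilde X\Gamma^{-1}P(u-z).$$
Then $\tilde X^T(\epsilon+\xi)=Pz+P(u-z)=u$, and
$$\|\xi\|\le\|\tilde Xv\|+\sqrt n|\bar\epsilon|+\kappa^{-1/2}\|u-z\|.$$
Part (b) follows from (16)–(18) and Minkowski's inequality.

*Contributions of the other predictors.* Put $\ell=(\Gamma-I)v$, so that $z_i=Z_i+v_i+\ell_i$. Also put
$$\nu_i=\sum_{j\ne i}\Gamma_{ij}1_{\{j\in S\}},\qquad o_i=(|Z_i+\ell_i|-t)_+.$$
Then $|\ell_i|\le t\nu_i$, and $(\ell_i,\nu_i)$, $\theta_i$ and $Z_i$ are independent. By (2), the row sums of $\Gamma$ are at most $K$. Therefore
$$E\nu_i\le Kr/t^2,\qquad E\ell_i^2\le Kr,\qquad \sum_i|\ell_i|\le Kt|S|.\tag{19}$$

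For levels $i,j$ of different predictors, (3) gives
$$2-2\Gamma_{ij}=\|x_i-x_j\|^2\ge\kappa(2-n_i/n-n_j/n).$$
Since $n_i/n\le B/(B+1)$, we get $\Gamma_{ij}\le1-\delta$ with $\delta=\kappa/(B+1)$. Expanding the square shows $\nu_i^2\le(1-\delta)\nu_i+U_i$, where $U_i\ge0$ is the sum of the mixed terms. By independence, $EU_i\le(E\nu_i)^2$. Hence
$$E(\nu_i-1+\delta)_+^2\le EU_i\le Kr^2/t^4.$$

We now bound $o_i$, using $E(|Z_i|-x)_+^2\le4\phi(x)/x^3$ for $x>0$. On $\{\nu_i\le t^{-2}\}$ we have $o_i\le(|Z_i|-t+1/t)_+$, whose second moment is at most $Kr/t^3$. The complementary event has probability at most $Kr$ and is independent of $Z_i$. On it we use
$$o_i\le(|Z_i|-\delta t)_++t(\nu_i-1+\delta)_+.$$
Together these bounds give
$$Eo_i^2\le Kr/t^2.\tag{20}$$

*The subgradient.* Fix a predictor, and let all indices run over its levels $L_l$. Put $\pi_j=\sqrt{n_j}/\sum_h\sqrt{n_h}$, so that $\pi_j\le K/d$. A vector
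$$u_i=\lambda\sum_j\pi_j\zeta_{ij}$$
is admissible if $\zeta$ is antisymmetric, $|\zeta_{ij}|\le1$, and $\zeta_{ij}=\mathrm{sgn}(b_i-b_j)$ whenever $b_i\ne b_j$.

If $i$ or $j$ lies in $S$, set $\zeta_{ij}=\mathrm{sgn}(b_i-b_j)$. For $i\notin S$, let $\alpha_i$ be $z_i/t$ clipped to $[-1,1]$, so that $|t\alpha_i-z_i|=o_i$. Define
$$\Pi=\sum_{j\in S}\pi_j,\qquad A=\sum_{j\notin S}\pi_j(1-|\alpha_j|),\qquad D=\sum_{j\notin S}\pi_j\alpha_j.$$
For $i,j\notin S$ set
$$\zeta_{ij}=\min\Big(1,\frac t{\lambda A}\Big)\big[\alpha_i(1-|\alpha_j|)-\alpha_j(1-|\alpha_i|)\big],$$
where the minimum is one if $A=0$. The bracket has absolute value at most $|\alpha_i|+|\alpha_j|-2|\alpha_i\alpha_j|\le1$. Summing over $j$ gives
$$|u_i-z_i|\le\begin{cases}3+2\lambda\Pi+|Z_i|+|\ell_i|,&i\in S,\\ o_i+(t-\lambda A)_++\lambda|D|+\lambda\Pi,&i\notin S.\end{cases}\tag{21}$$

Our conditions on $t$ and $\lambda$ imply $\lambda-t\ge\lambda/t$ and $\lambda\le3t$. With (19), and with $|S|$ counting the levels of all predictors, we obtain
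$$\lambda\Pi\le Kt|S|/d,$$
$$\lambda|D|\le3\Big|\sum_{j\notin S}\pi_jZ_j\Big|+3\sum_j\pi_jo_j+Kt|S|/d,$$
$$(t-\lambda A)_+\le3\Big(\sum_j\pi_j|Z_j|-1\Big)_++Kt|S|/d.$$

The $Z_j$ here are independent of each other and of $S$, and $E|Z_j|<1$. So both terms containing them have second moment at most $K/d$. By (20) and Jensen's inequality, $E(\sum_j\pi_jo_j)^2\le Kr/t^2$. The mean and the variance of $|S|$ are at most $R^*/t^2$, so $E(t|S|/d)^2\le r^2/t^2+r/d$.

Each of the three left sides thus has second moment at most $K(r/t^2+1/d)$. Finally, by independence,
$$E\sum_{i\in S}(3+|Z_i|+|\ell_i|)^2\le KE|S|\le KR^*/t^2.$$
Squaring (21), using (20) and summing over all levels proves (18). $\square$

### Efficiency relative to random effects

For a balanced design and $i\in L_l$, let $F_l$ and $f_l$ be the distribution function and density of $Y_i=\theta_i+Z_i$. Put
$$\Psi_i=a(F_l(Y_i)),\qquad\gamma_l=EZ_i\Psi_i,\qquad\tau_l^2=\mathrm{Var}(\theta_i).$$
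For both score functions, $\Psi_i$ has mean zero and variance one. By Stein's identity, $\gamma_l=E(a\circ F_l)'(Y_i)$. Hence $0<\gamma_l\le1$.

**Proposition 3.** *Let the design be balanced and satisfy (3).*

*(a) For Wilcoxon or normal scores and all $\lambda_l\in[0,1]$, with an absolute constant $K_0$,*
$$\sqrt{R(J^a)}\le\Big(1+3\sqrt{p\omega/\kappa}\Big)\Big[\Big(\sum_lk_l(1-2\lambda_l\gamma_l+\lambda_l^2)\Big)^{1/2}+K_0\sqrt{p\log d}\Big].$$

*(b) Let all $\tau_l$ be finite. Then $(1+\tau_l^2)\gamma_l^2$ is at least $108/125$ for Wilcoxon scores, and at least $1$ for normal scores. Moreover,*
$$R_{\rm lin}\ge(1-\omega)\sum_l\frac{k_l\tau_l^2}{1+\tau_l^2}.$$

*(c) For normal scores, $\sum_l2k_l(1-\gamma_l)\le(1+6/t)R^*$.*

**Remarks.** The choice $\lambda_l=\gamma_l$ in (a), together with (b), gives (10) and (11). The choice $\lambda_l=1$, together with (c) and Proposition 2(a), gives the last statement of Section 2.2. The two bounds on $\gamma_l$ in (b) are the classical inequalities of Hodges and Lehmann and of Chernoff and Savage. Part (a) makes them applicable to penalties.

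**Proof.** *Part (a).* We write the penalty in terms of $\theta$. First consider the auxiliary estimate
$$\theta^0=\arg\min_x\Big\{\tfrac12\|Y-x\|^2+\sum_l\lambda_l\sum_ja_{lj}x_{l(j)}\Big\},$$
which separates over the predictors.

Fix one predictor. Let $\mathcal C$ be the cone of vectors ordered in the same way as $Y$, and let $\alpha_i$ be the score $a_{lj}$ that belongs to the rank $j$ of $Y_i$. By rearrangement, $\theta^0\in\mathcal C$. On $\mathcal C$ the penalty is linear, so $\theta^0$ is the projection of $Y-\lambda_l\alpha$ onto $\mathcal C$; compare Bogdan et al. (2015).

The posterior mean $E(\theta\mid Y)$ also lies in $\mathcal C$. Indeed, its coordinates are one common function of the $Y_i$, and the derivative of this function is the posterior variance. Projection onto $\mathcal C$ therefore does not increase the distance to the posterior mean, and hence does not increase the risk. So, for this predictor,
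$$E\|\theta^0-\theta\|^2\le E\|Z-\lambda_l\alpha\|^2.$$

Now $E(Z_i-\lambda_l\Psi_i)^2=1-2\lambda_l\gamma_l+\lambda_l^2$, and $E\|\Psi-\alpha\|^2=\sum_j\mathrm{Var}\,a(U_{(j)})$. For Wilcoxon scores this sum is $2k_l/(k_l+1)$. For normal scores it is at most $2k_l$ times the expected squared quadratic Wasserstein distance between $N(0,1)$ and the empirical law of $k_l$ observations from it. That expectation is $O(\log\log k_l/k_l)$ [Bobkov and Ledoux (2019)]. By Minkowski's inequality, the full vector $\Delta^0=\theta^0-\theta$ thus has $(E\|\Delta^0\|^2)^{1/2}$ bounded by the square bracket in (a).

Next let $\Delta=\hat\theta-\theta$ be the error of the actual estimate. The vectors $Z-\Gamma\Delta$ and $Z-\Delta^0$ are subgradients of the penalty at $\hat\theta$ and $\theta^0$, and both lie in $H$. For $x=P(\Delta-\Delta^0)$, monotonicity gives $x^T\Gamma x\le x^T(I-\Gamma)P\Delta^0$. By (3),
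$$\|\tilde Xx\|\le\kappa^{-1/2}\|(\Gamma-I)P\Delta^0\|.$$

The $l$th block $D_l$ of $P\Delta^0$ is exchangeable and sums to zero. Hence $ED_lD_l^T\preceq2k_l^{-1}E\|D_l\|^2\,I$. Write $\Gamma^{(ml)}$ for the blocks of $\Gamma$, and put $W^2=E\|P\Delta^0\|^2$. Then
$$E\|(\Gamma-I)P\Delta^0\|^2\le p\sum_l\sum_{m\ne l}E\|\Gamma^{(ml)}D_l\|^2\le2p\omega W^2.$$
In particular, $E\|\tilde XP\Delta^0\|^2\le(1+\sqrt{2p\omega})W^2$. Since $\kappa\le1$, it follows that
$$(E\|\tilde XP\Delta\|^2)^{1/2}\le(1+3\sqrt{p\omega/\kappa})\,W.$$

The residuals sum to zero, so $\tilde X\Delta=\tilde XP\Delta+\bar\epsilon\mathbf 1$ and $R(J^a)=E\|\tilde XP\Delta\|^2+1$. Finally, $(I-P)\Delta^0=(I-P)Z$ gives $E\|\Delta^0\|^2=W^2+p$. This proves (a).

*Part (b).* For Wilcoxon scores, $\gamma_l=\sqrt{12}\int f_l^2$. Hodges and Lehmann (1956) showed that $12V(\int f^2)^2\ge108/125$ for every density $f$ with variance $V$, with equality for the parabolic density. Here $V=1+\tau_l^2$.

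For normal scores, $\psi=\Phi^{-1}\circ F_l$ satisfies
$$\log\psi'(Y_i)=\log f_l(Y_i)+\tfrac12\log(2\pi)+\tfrac12\Psi_i^2.\tag{22}$$
The entropy of $f_l$ is at most $\frac12\log(2\pi e(1+\tau_l^2))$. Jensen's inequality therefore gives $\gamma_l\ge\exp E\log\psi'(Y_i)\ge(1+\tau_l^2)^{-1/2}$.

For an affine fit, repeat the proof of (14) with
$$v_i=\frac{\theta_i-E\theta_i-\tau_l^2Z_i}{1+\tau_l^2},\qquad m_i=\frac{\tau_l^2}{1+\tau_l^2}.$$
This $v_i$ is centered and uncorrelated with $y$, so $Ev_iu_i=0$. Also $Ev_i^2=-Ev_iZ_i=m_i$, and $Ev_iv_j=m_im_j\Gamma_{ij}$ for $i\ne j$. Taking $c=1$ gives $R_{\rm lin}\ge\sum_i(1-\omega_i)m_i$, which implies the claim.

*Part (c).* Center the effects as in the proof of Proposition 2, and fix $i\in L_l$. Let $I=1\{|\theta_i|\le t\}$ and $\eta=1-EI$. Then $\eta<1$ and $\eta\le r_i/t^2$.

Let $f_0$ be the density of $Y_i$ given $I=1$. We have $f_l\ge(1-\eta)f_0$, and the entropy of $f_0$ is at most $\frac12\log(2\pi e)+\frac12E(\theta_i^2\mid I=1)$. Since $\Psi_i$ is standard normal,
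$$EI\Psi_i^2\ge1-\eta t^2-E(\Psi_i^2-t^2)_+\ge1-\eta t^2-4\phi(t)/t.$$
Using (22) and $(1-\eta)\log(1-\eta)\ge-\eta$, we obtain
$$\gamma_l\ge E\,I\,(1+\log\psi'(Y_i))\ge1-\tfrac32\eta-\tfrac12r_i-2\phi(t)/t.$$
Summing over $i$ gives $\sum_l2k_l(1-\gamma_l)\le(1+3/t^2+2/t)R^*$. Now use $t>0.8$. $\square$

### Large samples with a fixed number of categories

Let $P_0$ subtract from each coefficient the unweighted mean over its predictor. Put $\Sigma_n=P_0(X^TX)^+P_0$.

**Proposition 4.** *Let $p$, the $k_l$ and the $G_l$ be fixed, and let $n\to\infty$. Suppose that $X^TX/n$ converges to a matrix with positive diagonal, and that (3) holds with fixed $\kappa$. Let each $G_l$ have finite variance and an absolutely continuous density $g_l$ with $\int|g_l'|<\infty$. Put $T_l=\lim n\sum_{i\in L_l}(\Sigma_n)_{ii}$. Then, for fixed $\lambda_l\ge0$:*

*(a) the penalty $J=\sum_l\lambda_l\sum_{i>j;\,i,j\in L_l}|\beta_i-\beta_j|$ satisfies*
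$$n(R_{LS}-R(J))\to\sum_l\Big(4\lambda_lk_l\int g_l^2-\lambda_l^2\frac{k_l(k_l+1)}3\Big)T_l;$$

*(b) the Ridge penalty $J=\frac12\sum_l\lambda_l\sum_{i\in L_l}(P_0\beta)_i^2$ satisfies*
$$n(R_{LS}-R(J))\to\sum_l\big(2\lambda_l-\lambda_l^2\,\mathrm{Var}(G_l)\big)T_l.$$

**Remarks.** Maximizing each summand over $\lambda_l$ and taking the ratio gives (12). The same expression is known as the efficiency of Friedman's test relative to the $F$-test.

**Proof.** The matrices $X^TX/n$ and their limit have the same null space, which $P_0$ annihilates. Thus $n\Sigma_n$ converges. Let $\xi=P_0(X^TX)^+X^T\epsilon\sim N(0,\Sigma_n)$ and $u=X^T\hat\epsilon$. Since $u=P_0u$,
$$P_0\hat\beta=P_0\beta+\xi-\Sigma_nu,\qquad R_{LS}-R(J)=2Eu^T\xi-Eu^T\Sigma_nu.\tag{23}$$

In case (a), $u$ is a Lipschitz function of $P_0\beta+\xi$ and is bounded uniformly in $n$. Integrating by parts, first in $\xi$ and then in $\beta$, gives $Eu^T\xi=Eu^T\Sigma_ns$, where $s_i=-g_l'(\beta_i)/g_l(\beta_i)$ is integrable.

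By (23), $P_0\hat\beta-P_0\beta\to0$ in probability. The effects have no ties, so with probability tending to one $u=u^\infty$, where
$$u_i^\infty=\lambda_l\sum_{j\in L_l}\mathrm{sgn}(\beta_i-\beta_j).$$
The matrices $Eu^\infty(u^\infty)^T$ and $Eu^\infty s^T$ are block diagonal. Because the ranks are uniformly distributed, the $l$th block of the first is $\lambda_l^2k_l(k_l+1)/3$ times that of $P_0$. Because $E\,\mathrm{sgn}(\beta_i-\beta_j)s_i=2\int g_l^2$, the $l$th block of the second is $2\lambda_lk_l\int g_l^2$ times that of $P_0$. Dominated convergence in (23) proves (a).

In case (b), let $\Lambda$ be diagonal with entries $\lambda_l$. Then $u=\Lambda(I+\Sigma_n\Lambda)^{-1}(P_0\beta+\xi)$. Insert this into (23) and use $\Sigma_n=O(1/n)$. $\square$

### Selection by AIC

**Proposition 5.** *Assume (3). Let $J_1,\dots,J_N$ be penalties of the form (4) or (9). Let $\mathrm{df}_j$ be the total number of clusters in the $j$th estimate minus $p-1$. The estimate that minimizes $\|y-X\hat\beta_j\|^2+2\,\mathrm{df}_j$ has risk at most*
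$$\min_jR(J_j)+4\Big(\sum_j(R(J_j)+d)\Big)^{1/2}.$$

**Remarks.** The argument is the usual one for unbiased risk estimates. For (4), take $\lambda=0,1,\dots,\lceil\sqrt{2\log d}\rceil+3$. If $R^*\ge1$, this grid meets $[t+2,t+3]$. Since $\tilde X^T\hat\epsilon$ lies in $H$ and has entries of size at most $\lambda$, we have $R(J_\lambda)\le2d+2\lambda^2d/\kappa$. The excess risk is therefore $O(\sqrt d\log d)$.

For (9), let each $\lambda_l$ run through a grid in $[0,1]$ of mesh $1/\lceil\log d\rceil$. For fixed $p$ and $\kappa$, Proposition 3(a) shows that all candidates have risk $O(d)$. Rounding $\gamma_l$ to the grid changes its risk bound by $o(d)$, and selection costs a further $o(d)$.

**Proof.** Almost everywhere, $\mathrm{df}_j$ is the divergence of $y\mapsto X\hat\beta_j$. See Tibshirani and Taylor (2012) for (4), and Minami (2020) for (9), which is the Lovász extension of a submodular function.

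Put $D_j=\epsilon^TX(\hat\beta_j-\beta)-\mathrm{df}_j$. The criterion equals $\|\epsilon\|^2+\|X(\hat\beta_j-\beta)\|^2-2D_j$. So the loss of the selected estimate exceeds the smallest loss by at most $4\max_j|D_j|$.

For Lipschitz $f$, the second-order Stein identity [Bellec and Zhang (2021)] states that
$$E(\epsilon^Tf(\epsilon)-\mathrm{div}f(\epsilon))^2=E\|f(\epsilon)\|^2+E\,\mathrm{tr}\big((\nabla f(\epsilon))^2\big).$$
Apply it conditionally on $\beta$. The derivative of the fit has norm at most one and rank at most $d$. Hence $ED_j^2\le R(J_j)+d$, and $E\max_j|D_j|\le(\sum_jED_j^2)^{1/2}$ completes the proof. $\square$

## References

Behdin, K., Benbaki, R., Radchenko, P. and Mazumder, R. (2026). Modeling with categorical features via exact fusion and sparsity regularisation. arXiv:2603.25854.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

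Bellec, P. C. and Tsybakov, A. B. (2017). Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**.

Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* **261**.

Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Candès, E. J. (2015). SLOPE—adaptive variable selection via convex optimization. *Ann. Appl. Stat.* **9**.

Bondell, H. D. and Reich, B. J. (2009). Simultaneous factor selection and collapsing levels in ANOVA. *Biometrics* **65**.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* **50**.

Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* **29**.

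Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* **99**.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* **21**.

Gertheiss, J. and Tutz, G. (2010). Sparse modeling of categorial explanatory variables. *Ann. Appl. Stat.* **4** 2150–2180.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* **27**.

Hu, H. and Lu, Y. M. (2022). SLOPE for sparse linear regression: Asymptotics and optimal regularization. *IEEE Trans. Inform. Theory* **68**.

Minami, K. (2020). Degrees of freedom in submodular regularization: A computational perspective of Stein's unbiased risk estimate. *J. Multivariate Anal.* **175**.

Nowakowski, S., Pokarowski, P. and Rejchel, W. (2021). Group Lasso merger for sparse prediction with high-dimensional categorical data. arXiv:2112.11114.

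Stokell, B. G., Shah, R. D. and Tibshirani, R. J. (2021). Modelling high-dimensional categorical data using nonconvex fusion penalties. *J. Roy. Statist. Soc. Ser. B* **83**.

Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* **44**.

Tan, B., Yang, A. and Rush, C. (2026). Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* **58**.

Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Ann. Statist.* **40**.

Wang, S., Weng, H. and Maleki, A. (2022). Does SLOPE outperform bridge regression? *Inf. Inference* **11**.
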